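# Nonsingular improved estimators of large real and complex covariance matrices under an invariant quadratic loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimation of a real or complex normal covariance matrix $\Sigma$ of dimension $p$ from $n$ observations, $2\le n<p$, is studied under the loss $\mathrm{Tr}(\widehat\Sigma\Sigma^{-1}-I_p)^2$. The question is what must be known about $\Sigma$ before a positive-definite estimator can improve upon the best scalar multiple of the sample covariance matrix. For fixed $n$ and $p$, a necessary and sufficient condition is obtained for parameter sets invariant under rotation and scaling. It fails on the whole parameter space, and it holds for the spiked model precisely when there are fewer than $n$ spikes. For $n/p\to\gamma\in(0,1)$, two requirements are imposed together: improvement whenever the condition number of $\Sigma$ is at most $p^\zeta$, and the risk of the optimal linear shrinkage, up to an arbitrarily small multiple of $p$, whenever it is at most a fixed $K>1$. They are compatible if $\zeta<\omega/2$ and incompatible if $\zeta>\omega/2$, where $\omega=\omega(\gamma,K)$ is a ratio of two elliptic integrals.

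*2020 Mathematics Subject Classification.* Primary: 62H12, Secondary: 62C20.

*Key words and phrases.* Singular Wishart distributions, dominance, condition number, spiked model, harmonic measure.

## 1 Introduction

The decision theory of covariance estimation begins with James and Stein [9]. Under the invariant quadratic loss, Olkin and Selliah [16] and Haff [7] improved upon the best scalar multiple of a nonsingular Wishart matrix. Konno [11] carried Haff's result over to the case in which the dimension $p$ exceeds the sample size $n$. His improved estimator is singular, as are its later versions for rank-deficient populations [4] and for a data-based loss [6]. Nonsingular estimators have been studied asymptotically in [12, 13] and under Stein's loss in [20]. Konno also simulated a nonsingular modification of his estimator. It performed better than the singular one, but he left open whether it improves upon the best scalar multiple.

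In this article we ask on which parameter sets *any* positive-definite estimator can give such an improvement. For $2\le n<p$ and for sets invariant under rotation and scaling, we find an exact condition on the population eigenvalues. On the whole parameter space every positive-definite estimator has unbounded risk, so the answer to Konno's question is negative. On the model with at most $n-1$ spikes, we determine exactly when his estimator does improve. We then let $n/p\to\gamma\in(0,1)$ and ask when the improvement can be as large as that of the optimal linear shrinkage at well-conditioned matrices. This can be combined with dominance up to a polynomially large condition number, and we find the critical exponent.

The real case is treated in Section 2. Section 2.1 gives the finite-sample condition, Section 2.2 the critical exponent, and Section 2.3 explicit estimators. Section 3 contains the complex counterparts. The theorems are proved in Section 4.

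Optimizing on a small model subject to a risk bound on a larger one is an idea of Hodges and Lehmann [8]; see also [1]. Our proofs use the duality between polynomial approximation and moment matching [2, 14], combined with complex analysis as in [18], and a likelihood ratio calculation familiar from sphericity testing [3, 17]. The unbiased estimators of spectral moments come from [10, 15]. The variance bound in [10] grows faster than exponentially in the degree, so we prove a sharper one for normal data.

## 2 Real case

Let $2\le n<p$ and $X\sim N_{n\times p}(0,I_n\otimes\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. Put $S=X'X$ and $G=XX'$, and let $\ell_1\ge\dots\ge\ell_n$ be the eigenvalues of $G$. We write $Z$ for an $n\times p$ standard normal matrix with columns $z_1,\dots,z_p$, and $\|\cdot\|$ for the Frobenius norm. Estimators are symmetric matrices. The loss is

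$$L(\widehat\Sigma,\Sigma)=\mathrm{Tr}(\widehat\Sigma\Sigma^{-1}-I_p)^2=\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I_p\|^2,$$

and $R(\widehat\Sigma,\Sigma)$ is its expectation. By [11, Proposition 2.1], the best multiple of $S$ is $aS$, with constant risk $R_0$, where

$$a=\frac1{n+p+1},\qquad R_0=\frac{p(p+1)}{n+p+1}.$$

### 2.1 A necessary and sufficient condition for nonsingular improvement

Call a nonempty set $\Theta$ of positive-definite matrices *invariant* if it is closed under $\Sigma\mapsto bH'\Sigma H$ for all $b>0$ and orthogonal $H$. Define

$$\tau(\Sigma)=\frac{\lambda_n}{\lambda_p}\prod_{i=1}^{n-1}\Big(\frac{\lambda_n}{\lambda_i}\Big)^{n/4}.\tag{2.1}$$

**Theorem 2.1.** *For an invariant set $\Theta$, the following are equivalent.*

*(i) $\sup_\Theta\tau(\Sigma)<\infty$.*

*(ii) Some estimator is positive-definite with probability one and satisfies $\sup_\Theta R(\widehat\Sigma,\Sigma)<R_0$.*

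*(iii) Some nonnegative-definite estimator has bounded risk on $\Theta$ and has rank greater than $n$ with positive probability.*

**Corollary 2.1.** *(a) On the whole parameter space, every positive-definite estimator has unbounded risk.*

*(b) For $1\le k<p$, statement (ii) holds for the spiked model $\{\Sigma:\lambda_{k+1}=\lambda_p\}$ if and only if $k\le n-1$.*

*(c) Statement (ii) holds for the set of matrices with geometric spectrum $\lambda_i=bx^i$, $b>0$, $0<x\le1$, if and only if $p-n\le n^2(n-1)/8$.*

**Proof.** If $\lambda_1=\dots=\lambda_n=M\ge1$ and the other eigenvalues equal one, then $\tau=M$. If $\lambda_n=\lambda_p$, then $\tau\le1$. This gives (a) and (b). In (c), $\tau=x^{n^2(n-1)/8-(p-n)}$. □

### 2.2 The critical condition number

Put $\Theta(\kappa)=\{\Sigma:\lambda_1\le\kappa\lambda_p\}$. Theorem 2.1 gives a nonsingular improvement on each $\Theta(\kappa)$, but does not say whether nonsingularity brings an appreciable gain. Every matrix of rank at most $n$ has loss at least $p-n$. Linear shrinkage can do much better. With $\beta=(p+1)/n$, the estimator $wS/n+bI_p$ has risk

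$$R_{w,b}=p\beta w^2+\|b\Sigma^{-1}-(1-w)I_p\|^2.\tag{2.2}$$

The minimum of (2.2) is

$$R^*(\Sigma)=\frac{p\alpha\beta}{\alpha+\beta}\le R_0,\qquad \alpha=1-\frac{(\mathrm{Tr}\,\Sigma^{-1})^2}{p\,\mathrm{Tr}\,\Sigma^{-2}},$$

where $\alpha$ is the dispersion index of [11, Section 2.4]. It is attained at $w=\alpha/(\alpha+\beta)\in[0,1]$ and $b=(1-w)\mathrm{Tr}\,\Sigma^{-1}/\mathrm{Tr}\,\Sigma^{-2}\in[0,\lambda_1]$.

For $\gamma\in(0,1)$ and $K>1$, put $s=1-1/K$, $r=\gamma^{-1/2}$ and

$$\omega=\int_s^1\frac{dt}{\sqrt{t(t-s)(1-\gamma st)}}\Bigg/\int_s^{r}\frac{dt}{\sqrt{t(t-s)(1-\gamma st)}}\ \in(0,1).\tag{2.3}$$

**Theorem 2.2.** *Let $p\to\infty$ and $n/p\to\gamma\in(0,1)$. Fix $K>1$ and $\zeta>0$, and put $\kappa=p^\zeta$.*

*(a) If $\zeta<\omega/2$, then for every $\delta>0$ there are positive-definite estimators such that, for all large $p$,*

$$\sup_{\Theta(\kappa)}R(\widehat\Sigma,\Sigma)<R_0\qquad\text{and}\qquad\sup_{\Theta(K)}\{R(\widehat\Sigma,\Sigma)-R^*(\Sigma)\}\le\delta p.$$

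*(b) If $\zeta>\omega/2$, then for any estimators with $\sup_{\Theta(\kappa)}R(\widehat\Sigma,\Sigma)=O(p)$ there are $\Sigma_p\in\Theta(K)$ such that*

$$R^*(\Sigma_p)=o(p)\qquad\text{and}\qquad R(\widehat\Sigma,\Sigma_p)\ge p-n-o(p).$$

Since $R_0<p$, part (b) applies to every estimator that improves upon $aS$ on $\Theta(\kappa)$. At the matrices $\Sigma_p$, such an estimator obeys the same first-order lower bound as an estimator of rank $n$.

The exponent $\omega/2$ is approximately $0.39$, $0.22$ and $0.31$ for $(\gamma,K)=(1/2,2)$, $(1/2,10)$ and $(1/5,2)$, respectively. The case $\zeta=\omega/2$ is not decided here. The estimator in (a), constructed in Section 4.2, uses U-statistics of order $O(\log p)$ and is not proposed for numerical use.

### 2.3 Alternative estimators

We first need an estimator whose risk stays uniformly below $R_0$. A two-block version of the triangular estimators in [9, 16, 20] is enough.

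**Proposition 2.1.** *Let $k=\lfloor n/2\rfloor$, let $\Pi_k$ be the projection onto the span of the first $k$ columns of $X$, and put $b=ak(n-k)(p-k)$. Then*

$$\widehat\Sigma_0=aS-\frac{ab}{np}X'\Pi_kX$$

*is nonnegative-definite, and its risk is at most $R_0-\Delta$, where $\Delta=ab^2/(np)$. If $n/p\to\gamma\in(0,1)$, then $\Delta/p$ has a positive limit.*

**Proof.** The first assertion follows from $b\le np$. Write $X=ZA'$ with $\Sigma=AA'$ and $A$ lower triangular. Then $\Pi_k$ projects onto the span of $z_1,\dots,z_k$, so we may take $\Sigma=I_p$.

Put $q=p-k$ and $M=ZZ'=M_1+M_2$, where $M_1=\sum_{i\le k}z_iz_i'$. We have $\mathbb E\,\mathrm{Tr}M_1^2=nk(n+k+1)$ and $\mathbb EM_2^2=q(q+n+1)I_n$. By independence,

$$\mathbb E\,\mathrm{Tr}(M\Pi_k)=k(n+q),\qquad \mathbb E\,\mathrm{Tr}(M^2\Pi_k)=k\{(n+q)(n+q+1)+np\}.$$

Hence $\mathbb E\,\mathrm{Tr}\{(aZ'Z-I_p)Z'\Pi_kZ\}=b$. Also $\mathbb E\|Z'\Pi_kZ\|^2\le\mathbb E\|Z'Z\|^2=np/a$. Expanding the loss gives the risk bound, and the last assertion follows from the formula for $\Delta$. □

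**Proposition 2.2.** *If $\sup_\Theta\tau<\infty$, then for all sufficiently small $t>0$ the estimator*

$$\widehat\Sigma_0+t\,\ell_n(\ell_n/\ell_1)^{n^2}I_p$$

*satisfies (ii) of Theorem 2.1.*

**Proof.** Put $c=\ell_n(\ell_n/\ell_1)^{n^2}$. By Proposition 2.1 and Minkowski's inequality, it suffices to show that $\mathbb E\|c\Sigma^{-1}\|^2\le C\tau(\Sigma)^2$, where $C$ denotes constants depending only on $n$ and $p$.

We may take $\Sigma=\mathrm{Diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_n=1$, so that $G=\sum_i\lambda_iz_iz_i'$. Evaluating $G$ at a unit vector orthogonal to $z_1,\dots,z_{n-1}$ gives $\ell_n\le\xi:=\sum_{i\ge n}|z_i|^2$. Also $\ell_1\ge\lambda_i|z_i|^2$. Thus

$$c^2\le\xi^2\prod_{i<n}\min\Big(1,\frac{\xi}{\lambda_i|z_i|^2}\Big)^{\nu},\qquad \nu=\frac{2n^2}{n-1}.$$

The density of $|z_i|^2$ at $y$ is at most $Cy^{n/2-1}$, and $\nu>n/2$. So $\mathbb E\min(1,x/|z_i|^2)^\nu\le Cx^{n/2}$ for all $x>0$. Conditioning on $\xi$, we get $\mathbb Ec^2\le C\prod_{i<n}\lambda_i^{-n/2}$. Finally, $\|\Sigma^{-1}\|^2\le p/\lambda_p^2$. □

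On the spiked model, Konno's nonsingular estimator can itself be used. Let $S^+$ be the Moore–Penrose inverse of $S$.

**Proposition 2.3.** *Put $m=p-n+1$ and let $t>0$. The estimator $a\{S+(t/\mathrm{Tr}\,S^+)I_p\}$ improves upon $aS$ on $\{\Sigma:\lambda_n=\lambda_p\}$ if and only if*

$$t\le t^*:=\frac{2\{(p+1)m-2\}}{m(m+2)}.$$

**Proof.** Take $\Sigma$ diagonal with $\lambda_n=\lambda_p=1$, and put $g=1/\mathrm{Tr}\,G^{-1}$. Its gradient in $X$ is $2g^2G^{-2}X$, which has norm at most $2\sqrt g$. Gaussian integration by parts, in the form of [11, Theorem 2.1], gives

$$\mathbb E[g\Sigma^{-1}S]=\mathbb E[ngI_p+2g^2S^+].$$

The risk minus $R_0$ is therefore $a^2t$ times

$$t\,\mathbb E[g^2]\,\mathrm{Tr}\,\Sigma^{-2}-2(p+1)\mathbb E[g]\,\mathrm{Tr}\,\Sigma^{-1}+4\mathbb E[g^2\mathrm{Tr}(\Sigma^{-1}S^+)].\tag{2.4}$$

Let $v$ be a unit vector orthogonal to $z_1,\dots,z_{n-1}$. Put $y=(v'z_i)_{i\ge n}\sim N_m(0,I_m)$ and $\xi=|y|^2$. Then $g\le v'Gv=\xi$. Multiplying $y$ by $x$ adds $(x^{-2}-1)v'G^{-1}v$ to $\mathrm{Tr}\,G^{-1}$, so $y'\nabla_yg=2g^2v'G^{-1}v\le2g$. Integration by parts in $y$ yields

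$$\mathbb Eg^2\le\mathbb E[g\xi]\le(m+2)\mathbb Eg.$$

Moreover $\mathrm{Tr}\,\Sigma^{-2}\le\mathrm{Tr}\,\Sigma^{-1}$ and $g\,\mathrm{Tr}(\Sigma^{-1}S^+)\le1$. For $t\le t^*$, (2.4) is thus at most $4\mathbb E[g](1-\mathrm{Tr}\,\Sigma^{-1}/m)<0$.

Conversely, let $\lambda_1=\dots=\lambda_{n-1}\to\infty$. Then $G^{-1}\to vv'/\xi$, so $g\to\xi$ and $\mathrm{Tr}(\Sigma^{-1}S^+)=\mathrm{Tr}(G^{-2}ZZ')\to1/\xi$. By dominated convergence, (2.4) tends to $m^2(m+2)(t-t^*)$. □

## 3 Complex case

Now let $X$ have density $\pi^{-np}\mathrm{Det}(\Sigma)^{-n}\exp\{-\mathrm{Tr}(\Sigma^{-1}x^*x)\}$ on $\mathbb C^{n\times p}$, again with $2\le n<p$. Put $S=X^*X$ and $G=XX^*$. Estimators are Hermitian, and invariance refers to the unitary group. By [11, Proposition 3.1], we now have $a=1/(n+p)$ and $R_0=p^2/(n+p)$. In (2.2) and in $R^*$ we take $\beta=p/n$.

### 3.1 A necessary and sufficient condition for nonsingular improvement

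**Theorem 3.1.** *Theorem 2.1 holds in the complex case with the exponent $n/4$ in (2.1) replaced by $n/2$.*

Parts (a) and (b) of Corollary 2.1 are therefore unchanged. The condition in (c) becomes $p-n\le n^2(n-1)/4$.

### 3.2 The critical condition number

Unlike the finite-sample condition, the critical exponent is the same over both fields.

**Theorem 3.2.** *Theorem 2.2 holds in the complex case with $\omega$ given by (2.3).*

### 3.3 Alternative estimators

**Proposition 3.1.** *With the complex versions of $a$, $R_0$ and $\tau$, Propositions 2.1 and 2.2 remain true. Proposition 2.3 holds with $t^*=2(pm-1)/\{m(m+1)\}$.*

**Proof.** In the proof of Proposition 2.1, the two Wishart moments become $nk(n+k)$ and $q(q+n)I_n$. Hence $\mathbb E\,\mathrm{Tr}(M^2\Pi_k)=k\{(n+q)^2+np\}$, which leads to the same formulas for $b$ and $\Delta$.

In the proof of Proposition 2.2, the density bound becomes $Cy^{n-1}$. Since $\nu>n$, we obtain $\mathbb Ec^2\le C\prod_{i<n}\lambda_i^{-n}$.

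For Proposition 2.3, [11, Theorem 3.1] gives $\mathbb E[g\Sigma^{-1}S]=\mathbb E[ngI_p+g^2S^+]$. The coefficients $2(p+1)$ and $4$ in (2.4) become $2p$ and $2$. The variable $\xi$ is now gamma with shape $m$, and $\mathbb E[g\xi]\le(m+1)\mathbb Eg$. The remaining steps are unchanged. □

## 4 Proofs

### 4.1 Proof of Theorem 2.1

Let $Q=I_p-X'G^{-1}X$ be the projection onto $\ker X$. The following averaging argument reduces the behavior of an estimator on $\ker X$ to a single number.

**Lemma 4.1.** *Suppose that $\widehat\Sigma$ has bounded risk on an invariant set $\Theta$. Put $\overline\Sigma(X)=\int H\widehat\Sigma(XH)H'\,dH$, where $dH$ is Haar probability measure on the orthogonal group. Then, for $\Sigma\in\Theta$,*

$$R(\overline\Sigma,\Sigma)\le\int R(\widehat\Sigma,H'\Sigma H)\,dH.$$

*Moreover $\overline\Sigma Q=cQ$, where*

$$c=c(G)=\frac1{p-n}\int\mathrm{Tr}\{Q(XH)\widehat\Sigma(XH)\}\,dH.$$

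*If $\Sigma$ is diagonal, $X=Z\Sigma^{1/2}$, and $\Pi$ is the projection onto $\ker Z$, then*

$$L(\overline\Sigma,\Sigma)\ge\sum_{j=1}^p(c/\Sigma_{jj}-1)^2\,\Pi_{jj}.\tag{4.1}$$

**Proof.** Bounded risk and Fubini's theorem show that $\overline\Sigma$ is defined almost everywhere. Convexity of the loss gives the risk inequality.

We have $\overline\Sigma(XH)=H'\overline\Sigma(X)H$. Thus $\overline\Sigma(X)$ commutes with every orthogonal matrix that fixes the row space of $X$ pointwise. This forces $\overline\Sigma Q=cQ$, and taking traces gives the formula for $c$. Since $c$ is invariant under $X\mapsto XH$, it is a function of $G$.

Finally, $\Sigma^{-1/2}\Pi$ maps into $\ker X$. Hence

$$(\Sigma^{-1/2}\overline\Sigma\Sigma^{-1/2}-I_p)\Pi=(c\Sigma^{-1}-I_p)\Pi,$$

which gives (4.1). □

**Proof of Theorem 2.1.** Proposition 2.2 shows that (i) implies (ii), and (ii) clearly implies (iii).

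Assume (iii). A nonnegative-definite matrix with $\mathrm{Tr}(Q\widehat\Sigma)=0$ has rank at most $n$. So the function $c(G)$ of Lemma 4.1 is positive on a set of positive Lebesgue measure. Let $W$ be Wishart $W_n(n,I_n)$, and choose $c_0>0$ such that

$$\mathcal A=\{G:G\succeq c_0I_n,\ c(G)\ge c_0\}$$

satisfies $\mathbb P(W\in\mathcal A)=2\pi_0>0$. Translation is continuous in $L^1$. Hence there is $\varepsilon\in(0,c_0/2]$ such that $\mathbb P(W+D\in\mathcal A)\ge\pi_0$ for all symmetric $D$ with $\|D\|\le\varepsilon$.

Take $\Sigma\in\Theta$. By invariance we may assume that $\Sigma=\mathrm{Diag}(\lambda_1,\dots,\lambda_p)$ and $\lambda_n=1$. Split $X=(X_1,X_2)$ after column $n$. The density of $X_1$ is at least $\prod_{i<n}\lambda_i^{-n/2}$ times the standard normal density. The entries of $X_2$ have variances at most one, so $\mathbb P(\|X_2\|^2\le\varepsilon)\ge\pi_1$ for some $\pi_1>0$ independent of $\Sigma$. Therefore

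$$\mathbb P(G\in\mathcal A,\ \|X_2\|^2\le\varepsilon)\ge\pi_0\pi_1\prod_{i<n}\lambda_i^{-n/2}.$$

On this event the last column $x$ of $X$ satisfies $Q_{pp}=1-x'G^{-1}x\ge1/2$. Since $\overline\Sigma\succeq cQ$, it follows that $\overline\Sigma_{pp}\ge c_0/2$. In addition,

$$L(\overline\Sigma,\Sigma)+1\ge(\overline\Sigma_{pp}/\lambda_p-1)^2+1\ge\overline\Sigma_{pp}^{\,2}/(2\lambda_p^2).$$

We conclude that $R(\overline\Sigma,\Sigma)+1\ge\pi_0\pi_1c_0^2\,\tau(\Sigma)^2/8$. The left side is bounded on $\Theta$, which proves (i). □

### 4.2 Proof of Theorem 2.2(a)

We first identify $\omega$ as a harmonic measure. For $\rho>1$ put

$$\phi_\rho(h)=\int_s^h\{t(t-s)(1-st/\rho^2)\}^{-1/2}\,dt.$$

The integrand is single-valued and analytic on $\{|t|<\rho^2/s\}\setminus[0,s]$. The boundary values of $\phi_\rho$ on the two sides of the slit are opposite imaginary numbers. Its period around the slit is $\pm2i\varpi_\rho$ for some $\varpi_\rho>0$. On $|t|=\rho$ the expression in braces equals $t^2|1-s/t|^2$, so $d\phi_\rho$ is imaginary along this circle. Thus

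$$U_\rho=\mathrm{Re}\,\phi_\rho/\phi_\rho(\rho)\tag{4.2}$$

is harmonic in $\{|h|<\rho\}\setminus[0,s]$, vanishes on the slit, and equals one on the circle. It increases on $[s,\rho]$, the value $U_\rho(1)$ is continuous in $\rho$, and $\omega=U_r(1)$.

Put $\Lambda=4(2+r)^2$ and $\mathcal K=\{u\in\mathbb C:|u-1|\le r\}\cup[1,\Lambda]$.

**Lemma 4.2.** *For $0<\omega'<\omega$ there are a real polynomial $\psi$ and constants $B>1$ and $\eta\in(0,1)$ such that*

- *$|\psi|\le1$ on $[1/\{K(1+\eta)\},1]$;*
- *$|\psi|\le B$ within distance $\eta$ of $\mathcal K$;*
- *$|\psi|\ge B^{\omega'}$ on $[0,\eta]$.*

**Proof.** For a positive integer $l$ put $f=\cosh(l\pi\phi_r/\varpi_r)$ and $B=\exp\{l\pi\phi_r(r)/\varpi_r\}$. The function $f$ is single-valued and continuous across the slit. It is therefore analytic near $\{|h|\le r\}$, and it is real on the real axis. We have $|f|\le1$ on $[0,s]$, $|f|\le B$ on the disc, and $f(1)\ge B^\omega/2$.

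Extend $u\mapsto f(1-u)$ from $\{|u-1|\le r\}$ to $\mathcal K$ by the constant $f(-r)$. The extension is continuous on $\mathcal K$ and analytic in its interior, and $\mathcal K$ has connected complement. By Mergelyan's theorem [19, Theorem 20.5], some polynomial approximates it within $1/2$ on $\mathcal K$. By symmetry we may take real coefficients.

Let $\psi$ be half of this polynomial. Then $|\psi|\le3/4$ on $[1/K,1]$, $|\psi|<B$ on $\mathcal K$, and $\psi(0)\ge(B^\omega-1)/4$. The last quantity exceeds $B^{\omega'}$ when $l$ is large. Continuity now gives $\eta$. □

Let $x_1',\dots,x_n'$ be the rows of $X$. Following [10, 15], let $t_j$ be the average of $\mathrm{Tr}(x_{i_1}x_{i_1}'\cdots x_{i_j}x_{i_j}')$ over distinct $i_1,\dots,i_j$, with $t_0=p$. For $\sigma>0$ and a polynomial $f(x)=\sum_jf_jx^j$ of degree at most $n$, put

$$T_\sigma(f)=\frac1p\sum_jf_j\sigma^{-j}t_j,\qquad \mu_\sigma(f)=\frac1p\sum_{b=1}^pf(\lambda_b/\sigma).$$

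Then $\mathbb ET_\sigma(f)=\mu_\sigma(f)$. We use the notation $\mu_\sigma(f)$ for other functions $f$ as well.

**Lemma 4.3.** *Let $f$ be a real polynomial of degree $d<n$. Let $\Gamma$ be a piecewise smooth Jordan curve of length $|\Gamma|$ that encloses the spectrum of $\Sigma$ at distance at least $\eta$. Put $y_b=\lambda_b^2/|u-\lambda_b|^2$. If*

$$\sum_by_b+2d\max_by_b\le n-d\qquad\text{for all }u\in\Gamma,$$

*then*

$$\mathrm{Var}\,T_1(f)\le d(d+1)\Big(\frac{|\Gamma|\max_\Gamma|f|}{2\pi\eta p}\Big)^2.$$

**Proof.** Take $\Sigma$ diagonal and write $x_ix_i'=\Sigma+\Sigma^{1/2}Y_i\Sigma^{1/2}$. The matrices $Y_i$ are independent and centered, and

$$\mathbb E[Y_{ab}Y_{ce}]=\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}.\tag{4.3}$$

Put $\mathcal R=(uI_p-\Sigma)^{-1}$ and $A=\Sigma\mathcal R$. Expand the products in $t_j$ and collect the terms with $k$ factors $Y_i$. Cauchy's formula gives

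$$p\{T_1(f)-\mu_1(f)\}=\sum_{k=1}^d\frac1{2\pi i}\oint_\Gamma f(u)V_k(u)\,du,\tag{4.4}$$

where $V_k(u)$ is the average of $\mathrm{Tr}(\mathcal RAY_{i_1}\cdots AY_{i_k})$ over distinct indices. The $d$ terms in (4.4) are orthogonal. With $n^{[k]}=n(n-1)\cdots(n-k+1)$,

$$n^{[k]}\,\mathbb E|V_k|^2=\sum_{\pi}\mathbb E\Big[\mathrm{Tr}(\mathcal RAY_1\cdots AY_k)\,\overline{\mathrm{Tr}(\mathcal RAY_{\pi(1)}\cdots AY_{\pi(k)})}\Big],$$

where $\pi$ runs over the permutations of $\{1,\dots,k\}$.

Call the two indices of each $Y_j$ its slots. The first trace is a sum over labels $b_1,\dots,b_k$, where $b_j$ occupies the second slot of $Y_{j-1}$ and the first slot of $Y_j$, cyclically. By (4.3), the expectation identifies the slots of the two copies of $Y_j$ in one of two ways.

Once $\pi$ and these identifications are chosen, the second trace defines a perfect matching of the $2k$ slots. A labelling contributes only if matched slots have equal labels. The two traces then use the same labels with the same multiplicities, so the contribution has modulus at most $\eta^{-2}\prod_jy_{b_j}$. Each matching arises at most $2k$ times, because $\pi(1)$ and its identification determine all the other choices. Wick's formula therefore gives

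$$n^{[k]}\,\mathbb E|V_k|^2\le2k\eta^{-2}\,\mathbb E\,\Xi^k,\qquad \Xi=\sum_by_b\xi_b^2,$$

where the $\xi_b$ are independent standard normal variables.

Integration by parts shows that

$$\mathbb E\,\Xi^k\le\Big\{\sum_by_b+2(k-1)\max_by_b\Big\}\mathbb E\,\Xi^{k-1}.$$

Hence $\mathbb E\,\Xi^k\le(n-d)^k\le n^{[k]}$, and so $\mathbb E|V_k|^2\le2k/\eta^2$. Apply Minkowski's inequality to each integral in (4.4) and sum over $k$. □

**Proof of Theorem 2.2(a).** We may assume that $\delta<1$. All remainder terms below are uniform over $\Theta(\kappa)$.

*Step 1: the estimator.* Fix $\omega'\in(2\zeta,\omega)$ and take $\psi$, $B$ and $\eta$ from Lemma 4.2. Let $j$ be the largest integer with $B^{2j}\le p/\log^2p$. Put $F=\psi^{2j}$ and $D=B^{2j\omega'}$. Then $\deg F=O(\log p)$ and $\kappa^2/D\to0$.

Choose $\eta'\in(0,\eta)$, $\theta_0>0$ and an integer $J$, in this order, so that

$$\Big(\frac{1+\eta'}{r+\eta-\eta'}\Big)^2+\frac{\theta_0\Lambda^2}{\eta^2}<\gamma,\qquad\theta_0(1+\eta')^J\ge3.\tag{4.5}$$

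Let $\varepsilon>0$ be a constant to be chosen in Step 4. For $k=1,2$, take a polynomial $P_k$ within $\varepsilon$ of $\max(x,\eta)^{-k}$ on $[0,\Lambda]$.

Consider the grid $\{(1+\eta)^i:i\in\mathbb Z\}$. A grid point $\sigma$ is a *candidate* if $2\ell_1/(n\Lambda)\le\sigma\le4\ell_1/n$. It *passes* if

$$T_\sigma(x^J)\le2\qquad\text{and}\qquad T_\sigma(F)\le2.$$

If no candidate passes, put $\widetilde\Sigma=aS$. Otherwise let $\hat\sigma$ be the smallest passing candidate. Let $(\hat w,\hat c)$ minimize

$$\beta w^2+(1-w)^2-2c(1-w)T_{\hat\sigma}(P_1)+c^2T_{\hat\sigma}(P_2)\tag{4.6}$$

over $[0,1]\times[0,\Lambda]$, with ties broken lexicographically, and put $\widetilde\Sigma=\hat wS/n+\hat c\hat\sigma I_p$. In both cases write $\widetilde\Sigma=\hat wS/n+\hat bI_p$.

*Step 2: the tests.* We have $\lambda_1|z_1|^2\le\ell_1\le\lambda_1\|Z\|_{\rm op}^2$. Chi-square tail bounds and the inequality $\mathbb P(\|Z\|_{\rm op}>\sqrt n+\sqrt p+t)\le e^{-t^2/2}$ from [5] show that

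$$\mathcal E=\{\lambda_1/2\le\ell_1/n\le\Lambda\lambda_1/2\}$$

fails with exponentially small probability. On $\mathcal E$, all candidates belong to the nonrandom set $\mathcal S$ of grid points in $[\lambda_1/\Lambda,2\Lambda\lambda_1]$, whose size is bounded. Also, on $\mathcal E$ every grid point in $[\lambda_1,2\lambda_1]$ is a candidate.

For $\sigma\in\mathcal S$, the spectrum of $\Sigma/\sigma$ lies in $[1/(2\Lambda\kappa),\Lambda]$. Apply Lemma 4.3 to $X/\sqrt\sigma$ and the circle $|u|=(1+2r)\Lambda$, on which $y_b\le\gamma/4$. This gives

$$\mathrm{Var}\,T_\sigma(f)=O(p^{-2})\quad\text{for each fixed polynomial }f.\tag{4.7}$$

Next let $\Gamma$ be the boundary of the $\eta$-neighborhood of $\mathcal K$. For $u\in\Gamma$ we have $|u-1|\ge r+\eta$. Hence $x/|u-x|$ is at most $(1+\eta')/(r+\eta-\eta')$ for $0\le x\le1+\eta'$, and it is at most $\Lambda/\eta$ for $0\le x\le\Lambda$. If $\mu_\sigma(x^J)\le3$, at most $\theta_0p$ eigenvalues of $\Sigma/\sigma$ exceed $1+\eta'$. By (4.5), Lemma 4.3 then applies for large $p$, and

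$$\mathrm{Var}\,T_\sigma(F)=O(1/\log^2p)\quad\text{if }\mu_\sigma(x^J)\le3.\tag{4.8}$$

Let $\pi_\sigma$ be the proportion of eigenvalues of $\Sigma/\sigma$ in $[0,\eta]$. We claim that

$$\kappa^2\pi_\sigma\,\mathbb P(\sigma\text{ passes})=o(1),\qquad\sigma\in\mathcal S.\tag{4.9}$$

If $\mu_\sigma(x^J)>3$, this follows from (4.7) and Chebyshev's inequality. Otherwise, (4.8) and Chebyshev's inequality give $\mu_\sigma(F)\,\mathbb P(T_\sigma(F)\le2)\le4$ for large $p$. Since $F\ge0$ on the real line and $F\ge D$ on $[0,\eta]$, we have $\pi_\sigma\le\mu_\sigma(F)/D$. The left side of (4.9) is then at most $4\kappa^2/D$, which proves the claim.

If $\Sigma\in\Theta(K)$, the grid point $\sigma\in[\lambda_1,(1+\eta)\lambda_1)$ has $\mu_\sigma(x^J)\le1$ and $\mu_\sigma(F)\le1$. By (4.7) and (4.8),

$$\sup_{\Theta(K)}\mathbb P(\text{no candidate passes})\to0.\tag{4.10}$$

*Step 3: the risk.* Put $M=\Sigma^{-1/2}S\Sigma^{-1/2}/n-I_p$. Then

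$$L(\widetilde\Sigma,\Sigma)-R_{\hat w,\hat b}=\hat w^2(\|M\|^2-p\beta)+2\hat w\hat b\,\mathrm{Tr}(M\Sigma^{-1})-2\hat w(1-\hat w)\mathrm{Tr}M.$$

The variable $\|M\|^2$ has mean $p\beta$, and its variance is $O(1)$ by the Gaussian Poincaré inequality. For a fixed symmetric $A$, the variable $\mathrm{Tr}(MA)$ has mean zero and variance $2\|A\|^2/n$. On $\mathcal E$ we have $\hat b\le2\Lambda^2\lambda_1$. So the expected modulus of the displayed difference on $\mathcal E$ is $O(\kappa)=o(p)$.

Since $\hat b\le4\Lambda\ell_1/n$ always, the second moment of the loss is bounded by a power of $p$. The complement of $\mathcal E$ therefore contributes $o(1)$ to the risk.

The quantity $R_{w,c\hat\sigma}/p$ is (4.6) with $\mu_{\hat\sigma}(x^{-k})$ in place of $T_{\hat\sigma}(P_k)$. On $\mathcal E$ its minimizer lies in $[0,1]\times[0,\Lambda]$. Hence, on $\mathcal E$ and when a candidate passes,

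$$R_{\hat w,\hat b}\le R^*(\Sigma)+2\Lambda^2p\sum_{k=1}^2|T_{\hat\sigma}(P_k)-\mu_{\hat\sigma}(x^{-k})|.$$

For $\sigma\in\mathcal S$ we have $|\mu_\sigma(P_k)-\mu_\sigma(x^{-k})|\le\varepsilon+4\Lambda^2\kappa^2\pi_\sigma$. Summing (4.7) and (4.9) over $\mathcal S$, we obtain

$$R(\widetilde\Sigma,\Sigma)\le R^*(\Sigma)+\{R_0-R^*(\Sigma)\}\mathbb P(\text{no candidate passes})+4\Lambda^2\varepsilon p+o(p).\tag{4.11}$$

*Step 4: exact dominance.* By Proposition 2.1, $\Delta\ge\Delta_0p$ for some $\Delta_0>0$ and all large $p$. Put $\theta=\delta/2$, and choose $\varepsilon$ with $4\Lambda^2\varepsilon<\theta\min(\Delta_0,1)$. Define

$$\widehat\Sigma=(1-\theta)\widetilde\Sigma+\theta\widehat\Sigma_0+p^{-2}\ell_1I_p.$$

This estimator is positive-definite. Since $\mathbb E\|p^{-2}\ell_1\Sigma^{-1}\|^2=O(\kappa^2/p)=o(1)$, its last term changes the risk by $o(p)$.

By convexity and (4.11), its risk on $\Theta(\kappa)$ is at most $R_0-(\theta\Delta_0-4\Lambda^2\varepsilon)p+o(p)$. By (4.10) and $R_0<p$, its risk on $\Theta(K)$ is at most $R^*(\Sigma)+(\theta+4\Lambda^2\varepsilon)p+o(p)$. Both assertions follow. □

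### 4.3 Proof of Theorem 2.2(b)

We construct two priors, on $\Theta(K)$ and on $\Theta(\kappa)$, under which $G$ has nearly the same law. Choose $1<\rho<\rho_1<r$ so that $\omega'':=U_\rho(1)<2\zeta$, with $U_\rho$ as in (4.2). Note that $\omega''<1$. Put

$$\varepsilon=p^{-\omega''},\qquad h_0=1-1/\kappa,\qquad d=\lceil\log p/\log\rho_1\rceil,\qquad q=\lfloor p/\log p\rfloor.$$

We take $p$ so large that $h_0>s$.

**Lemma 4.4.** *There are probability measures $\nu_0$ on $[0,s]$ and $\nu_1$ on $[0,s]\cup\{h_0\}$ such that $\nu_1\{h_0\}=\varepsilon$ and the numbers $e_k=\int h^k\,d(\nu_1-\nu_0)$ satisfy $|e_k|\le\rho^k/p$ for $1\le k\le d$.*

**Proof.** For real polynomials $f=\sum_{k\le d}f_kh^k$, put

$$\|f\|_*=\max_{[0,s]}|f|+\frac1p\sum_{k=1}^d\rho^k|f_k|.$$

Then $|f|\le\|f\|_*$ on the slit and $|f|\le p\|f\|_*$ on $|h|=\rho$. Since $\log|f|$ is subharmonic,

$$|f(h_0)|\le p^{U_\rho(h_0)}\|f\|_*\le\|f\|_*/\varepsilon.$$

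Regard these polynomials as a subspace of $C[0,s]\oplus\mathbb R^d$ with the norm above. The Hahn–Banach theorem gives a signed measure $\mu$ on $[0,s]$ of total variation at most one, and numbers $|e_k|\le\rho^k/p$, such that

$$\varepsilon f(h_0)=\int f\,d\mu+\sum_{k=1}^de_kf_k.$$

Taking $f=1$ shows that $\mu[0,s]=\varepsilon$. Write $\mu=\mu_+-\mu_-$ for the Jordan decomposition and put $v=1-\mu_+[0,s]\ge0$. The measures $\nu_0=\mu_++v\delta_0$ and $\nu_1=\varepsilon\delta_{h_0}+\mu_-+v\delta_0$ have the required properties. □

Under $\mathbb P_i$, $i=0,1$, let $h_1,\dots,h_q$ be independent with law $\nu_i$ and independent of $Z$. Put

$$\Sigma=\mathrm{Diag}(1-h_1,\dots,1-h_q,1,\dots,1),\qquad X=Z\Sigma^{1/2}.$$

Then $\Sigma\in\Theta(K)$ under $\mathbb P_0$, and $\Sigma\in\Theta(\kappa)$ under $\mathbb P_1$.

**Lemma 4.5.** *The total variation distance between the laws of $G$ under $\mathbb P_0$ and $\mathbb P_1$ is $O(1/\log p)$.*

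**Proof.** We have $G=\sum_j\Sigma_{jj}z_jz_j'$. Change the laws of $h_1,\dots,h_q$ one at a time. Adding an independent matrix does not increase total variation. So it suffices to prove a bound $O(1/p)$ for the two laws of

$$(1-h_1)z_1z_1'+\sum_{j>q}z_jz_j'.$$

Put $N=p-q+1$. Given $h_1=h$, this matrix has the law of $YY'$, where $Y$ has $n$ rows drawn independently from $N_N(0,I_N-huu')$ and $u$ is a uniformly distributed unit vector.

Let $\mathcal L_h$ be the likelihood ratio of $Y$, averaged over $u$, with respect to the standard normal law. Let $\tilde u$ be an independent copy of $u$, so that $(u'\tilde u)^2$ has the $\mathrm{Beta}(1/2,(N-1)/2)$ distribution. A Gaussian integration gives

$$\mathbb E[\mathcal L_h\mathcal L_{\tilde h}]=\mathbb E\{1-h\tilde h(u'\tilde u)^2\}^{-n/2}=\sum_{k\ge0}\frac{(1/2)_k}{k!}\,w_k(h\tilde h)^k,\qquad w_k=\frac{(n/2)_k}{(N/2)_k},\tag{4.12}$$

where $(x)_k$ is the rising factorial. Since $(1/2)_k\le k!$,

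$$\mathbb E\Big\{\int\mathcal L_h\,d(\nu_1-\nu_0)\Big\}^2\le\sum_{k\ge1}w_ke_k^2.$$

For large $p$ and $k\le d$ we have $w_k\le\rho_1^{-2k}$. By Lemma 4.4, these terms sum to $O(p^{-2})$. For the remaining terms, use $|e_k|\le1$ and the identity

$$(N-n-2)w_k=(N+2k-2)w_k-(N+2k)w_{k+1}.$$

It gives $\sum_{k\ge d}w_k\le w_d(N+2d-2)/(N-n-2)=O(p^{-2})$. The Cauchy–Schwarz inequality completes the proof. □

**Proof of Theorem 2.2(b).** Apply Lemma 4.1 with $\Theta=\Theta(\kappa)$. Under $\mathbb P_1$, inequality (4.1) gives

$$L(\overline\Sigma,\Sigma)\ge(c\kappa-1)^2V,\qquad V=\sum_{j\le q:\,h_j=h_0}\Pi_{jj}.$$

The number of terms in $V$ is binomial with mean $q\varepsilon\to\infty$. Each $\Pi_{jj}$ has the $\mathrm{Beta}((p-n)/2,n/2)$ distribution and is independent of the $h_j$, and $\mathbb E|\Pi_{jj}-(1-\gamma)|\to0$. Hence $V/(q\varepsilon)\to1-\gamma$ in probability.

The expected loss is $O(p)$, so Markov's inequality yields

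$$|c|\le\kappa^{-1}+O_{\mathbb P_1}\big(p^{\omega''/2-\zeta}\sqrt{\log p}\big).$$

Thus $c\to0$ in $\mathbb P_1$-probability. Since $c$ is a function of $G$, Lemma 4.5 shows that $c\to0$ in $\mathbb P_0$-probability as well.

Under $\mathbb P_0$, inequality (4.1) gives $L(\overline\Sigma,\Sigma)\ge(p-n)(1-K|c|)_+^2$. The expected loss is therefore at least $p-n-o(p)$. By Lemma 4.1, some rotation $\Sigma_p$ of a matrix in the support of this prior satisfies $R(\widehat\Sigma,\Sigma_p)\ge p-n-o(p)$. Finally,

$$R^*(\Sigma_p)\le\|\Sigma_p^{-1}-I_p\|^2\le K^2q=o(p).\qquad\square$$

### 4.4 Proof of Theorem 3.1

Lemma 4.1 holds for the unitary group with the same proof. In Section 4.1, the density of $X_1$ is now at least $\prod_{i<n}\lambda_i^{-n}$ times the standard complex normal density. The final bound thus involves $\lambda_p^{-2}\prod_{i<n}\lambda_i^{-n}$, which is the square of the complex version of $\tau$ when $\lambda_n=1$. This shows that (iii) implies (i). Proposition 3.1 shows that (i) implies (ii). □

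### 4.5 Proof of Theorem 3.2

Lemmas 4.2 and 4.4 do not involve the data. In Lemma 4.3, formula (4.3) becomes $\mathbb E[Y_{ab}\overline{Y_{ce}}]=\delta_{ac}\delta_{be}$. Only one of the two identifications remains, so the same bound holds. The statistics $t_j$ are real, because reversing the indices conjugates each trace.

The event $\mathcal E$ still fails with exponentially small probability. To see this, write $Z=(Z_1+iZ_2)/\sqrt2$ with $Z_1$ and $Z_2$ real, and use $\|Z\|_{\rm op}^2\le2\max_j\|Z_j\|_{\rm op}^2$ and $\Lambda/2=2(2+r)^2$. In Step 3, the variance of $\mathrm{Tr}(MA)$ is $\|A\|^2/n$. Step 4 uses Proposition 3.1. This proves (a).

For (b), $|u^*\tilde u|^2$ has the $\mathrm{Beta}(1,N-1)$ distribution, and (4.12) becomes

$$\mathbb E\{1-h\tilde h|u^*\tilde u|^2\}^{-n}=\sum_{k\ge0}\frac{(n)_k}{(N)_k}(h\tilde h)^k.$$

For $N>n$ we have $(n)_k/(N)_k\le w_k$, so Lemma 4.5 remains true. The variables $\Pi_{jj}$ now have the $\mathrm{Beta}(p-n,n)$ distribution, and the rest of Section 4.3 is unchanged. □
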